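# How many indices can an outcome regression have? A sharp threshold for oracle estimation of conditional average treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhou and Zhu (2020) showed that the treatment effect conditional on $k$ of $p$ covariates, $X_1$, can be estimated as well as with known outcome regressions when each regression depends on one set of linear indices that does not contain $X_1$. We determine how far this extends to sums of index functions, as used in projection pursuit and shallow networks. Suppose the sum has at most $L$ terms, their sup norms add up to at most $\Lambda$, and every index space makes an angle of at least $\theta$ with $X_1$. For a bandwidth $h$ put
$$\kappa=(h/\theta)\min(L,\log\Lambda).$$
Assume continuous positive design, propensity and variance functions on a cube, a Donsker-type condition on the regressions, $nh^k\to\infty$ and $h\log n=o(\theta)$, with $\theta$ bounded away from $\pi/2$. First, if $\kappa\to0$, a linear estimator that estimates no index is equivalent to the oracle. Second, let also $p\ge2k$, let the errors be normal, and let the regression class contain a Hölder ball of order $s$ with $nh^{2s+k}\to\infty$. Then oracle equivalence is possible if and only if $\kappa\to0$, and the minimax excess risk tends to the fully nonparametric one if and only if $\kappa\to\infty$. Third, for normal covariates and errors, constant propensity and variances, unrestricted links and $p\ge 2k$, we find the worst-case information bound exactly, for every $L$ and $h$. At a fixed angle the critical number of terms is then of order $h^{-2}$ instead of $h^{-1}$.

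**Keywords:** Affiliation; Conditional average treatment effect; Minimax lower bound; Oracle efficiency; Projection pursuit.

## 1 Introduction

Let $D$ be a binary treatment, $Y_{(0)},Y_{(1)}$ the potential outcomes, and $X\in\mathbb R^p$ a vector of covariates that removes confounding. For a subvector $X_1\in\mathbb R^k$, $k<p$, the conditional average treatment effect (CATE) is
$$\tau(x_1)=E\{m_1(X)-m_0(X)\mid X_1=x_1\},\qquad m_t(X)=E(Y_{(t)}\mid X).$$
Abrevaya, Hsu and Lieli (2015) and Zhou and Zhu (2020) estimate it by inverse probability weighting. Lee, Okui and Whang (2017) and Fan et al. (2022) smooth a doubly robust pseudo-outcome. Kennedy et al. (2024) obtain minimax rates when the conditioning is on all of $X$.

Li, Zhou and Zhu (2020) compare regression-based estimators with ORCATE, the oracle that smooths the true values of $m_1-m_0$ against $X_1$. Their nonparametric estimator, NRCATE, has an additional variance term, and so do the doubly robust estimators. They show that this term disappears when $m_t(X)=g_t(\beta_t^\top X)$ and $X_1$ is not contained in, or *affiliated* with, either index vector. Their result assumes root-$n$ consistent estimators of the $\beta_t$.

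Projection pursuit (Friedman and Stuetzle, 1981) and networks with one hidden layer use a sum of many index functions. Such a sum usually has no dimension reduction subspace, so the result above does not apply. Nor can it be applied term by term, because unaffiliated terms can add up to an affiliated function:
$$(X_1+W)^2+(X_1-W)^2-2W^2=2X_1^2 .$$
This raises three questions.

- **Q1.** Does oracle equivalence survive for sums of unaffiliated terms, and must their indices be estimated?
- **Q2.** How large a sum destroys it, and when does the structure stop giving any gain over NRCATE?
- **Q3.** Can the transition between ORCATE and NRCATE be computed?

With $\kappa$ as in the abstract, the answers are as follows.

**A1.** Under conditions (C1)–(C6) below, $\kappa\to0$ suffices for oracle equivalence, and no index need be estimated or even identified (Theorem 1). At a fixed angle this allows $o(1/h)$ terms of any size, or any number of terms of total size $e^{o(1/h)}$.

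**A2.** Under the further condition (C7), the threshold is sharp, and the lower bounds hold even with known indices (Theorem 2 and Corollary 2). In terms of minimax excess risk over the oracle,
$$\overbrace{\text{ORCATE}}^{\kappa\to0}\ \prec\ \overbrace{\text{strictly intermediate}}^{\kappa\asymp1}\ \prec\ \overbrace{\text{NRCATE}}^{\kappa\to\infty}.$$

**A3.** In the normal model of Subsection 2.3, the worst-case information bound is given by a binomial formula. As $h\to0$ at a fixed angle, it is the NRCATE excess multiplied by the share of the kernel's spectral energy below the frequency $h\sqrt L/\sin\theta$ (Corollary 3). This follows from a sharp, dimension-free inequality for sums of index functions (Theorem 3).

Several tools are borrowed. The estimator is a minimax linear estimator in the sense of Donoho (1994); see Armstrong and Kolesár (2021) and Hirshberg and Wager (2021) for treatment effects. As in the latter paper, we analyse it by exhibiting good population weights. Diaconis and Shahshahani (1984) annihilate sums of ridge functions by products of directional derivatives. Lemma 1 adapts the proof of analytic microlocal ellipticity (Hörmander, 1983, Section 8.6), keeping track of the order of the operator. The exponential cost of synthesising a missing direction is familiar from limited-angle tomography (Davison, 1983). For one term, Theorem 3 reduces to the classical formula for normal canonical correlations (Lancaster, 1957), and Donoho and Johnstone (1989) use Hermite expansions for sums of ridge functions. To our knowledge, the threshold, the lower bounds and the inequality for several terms are new.

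Section 2 states the results, Section 3 discusses their limits, and the Appendix contains the proofs.

## 2 Estimation and its asymptotic properties

We observe $n$ independent copies $(X_i,D_i,Y_i)$ of $(X,D,Y)$, where $Y=Y_{(D)}$. Write $X=(X_1,W)$, denote a generic value by $x=(z,w)$, and fix the point of interest $x_1$. Let $\mathcal U=\mathbb R^k\times\{0\}$. A subspace $S\subset\mathbb R^p$ has *angle at least* $\theta$ if $|u^\top v|\le\cos\theta$ for all unit vectors $u\in\mathcal U$ and $v\in S$.

We consider finite sums
$$m(x)=\sum_{j=1}^Jg_j(\beta_j^\top x),\qquad J\le L,\qquad\sum_{j=1}^J\sup_{x\in\mathcal X}|g_j(\beta_j^\top x)|\le\Lambda,\tag{1}$$
on $\mathcal X=[0,1]^p$, in which the column space $S_j$ of each matrix $\beta_j$ has angle at least $\theta$. The links $g_j$ are bounded and measurable. The links, the matrices and their ranks are unknown. The quantities $L\in\{1,2,\dots,\infty\}$, $\Lambda\in[e,\infty]$, $\theta$ and $h$ may depend on $n$, and
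$$\kappa_n=(h/\theta)\min(L,\log\Lambda).$$

The functions and the class in the following conditions do not depend on $n$.

- **(C1)** $(Y_{(0)},Y_{(1)})$ is independent of $D$ given $X$. The functions $p_t(x)=P(D=t\mid X=x)$ are continuous and positive on $\mathcal X$.
- **(C2)** $X$ has a continuous positive density $f$ on $\mathcal X$, and $x_1\in(0,1)^k$. The density of $X_1$ is denoted by $f_1$.
- **(C3)** The kernel $K$ is continuous, has compact support and integrates to one.
- **(C4)** The variances $v_t(x)=\operatorname{var}(Y\mid X=x,D=t)$ are continuous and positive on $\mathcal X$.
- **(C5)** $m_0$ and $m_1$ belong to a convex, symmetric, compact set $\mathcal F\subset C(\mathcal X)$ for which
$$\varpi(\varepsilon)=\sup E\sup_{u\in\mathcal F,\ \|u\|_\infty\le\varepsilon}\Big|\sum_iZ_ic_iu(x^{(i)})\Big|\to0\quad\text{as }\varepsilon\to0 .$$
Here the $Z_i$ are independent standard normal variables, and the outer supremum is over finite sequences of points $x^{(i)}\in\mathcal X$ and numbers $c_i$ with $\sum c_i^2\le1$.
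- **(C6)** $nh^k\to\infty$, $h\log n=o(\theta)$, and $\theta\le\theta_0$ for a constant $\theta_0<\pi/2$.

Condition (C5) is a uniform Donsker condition. By Lemma 2 it holds for Hölder balls of order $s>p/2$. It also holds for the closed convex hull of all $r$-index functions whose links lie in a Hölder ball of order $s>r/2$.

The model $\mathcal M_n$ is the uniform closure of the set of members of $\mathcal F$ that have the form (1).

Put $K_h(z)=h^{-k}K\{(z-x_1)/h\}$. ORCATE is
$$\hat\tau_O=\sum_iq_i\{m_1(X_i)-m_0(X_i)\},\qquad q_i=\frac{K_h(X_{1i})}{n\hat f},\qquad\hat f=\max\Big\{c_0,\frac1n\sum_iK_h(X_{1i})\Big\}.$$
The constant $c_0\in(0,f_1(x_1))$ keeps moments finite, and it is inactive with probability tending to one. We measure the cost of not knowing the regressions by the minimax excess risk
$$\mathcal E_n=\inf_{\tilde\tau}\sup_{m_0,m_1\in\mathcal M_n}nh^kE(\tilde\tau-\hat\tau_O)^2,$$
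where the infimum is over all estimators. In Theorem 3 of Li, Zhou and Zhu (2020), the asymptotic variance of NRCATE exceeds that of ORCATE by
$$\mathcal E_{\rm NR}=\frac{\|K\|_2^2}{f_1(x_1)}E\{\nu(X)\mid X_1=x_1\},\qquad\nu=\frac{v_1}{p_1}+\frac{v_0}{p_0}.$$

### 2.1 Oracle equivalence without estimating the indices

Define $\hat\tau=\sum_i\hat\alpha_iY_i$, where $\hat\alpha\in\mathbb R^n$ minimises the strictly convex function
$$\sup_{m_0,m_1\in\mathcal M_n}\Big[\sum_iq_i(m_1-m_0)(X_i)-\sum_i\alpha_im_{D_i}(X_i)\Big]^2+\sum_iv_{D_i}(X_i)\alpha_i^2.\tag{2}$$
The estimator uses neither $f$ nor $p_t$.

**Theorem 1.** *Assume (C1)–(C6), and let $U_n=\sup_{m_0,m_1\in\mathcal M_n}nh^kE(\hat\tau-\hat\tau_O)^2$.*

1. *If $\kappa_n\to0$, then $U_n\to0$. This remains true if $v_0$ and $v_1$ are replaced by $1$ in (2).*
2. *If $\kappa_n$ is bounded, then $\limsup U_n<\mathcal E_{\rm NR}$.*
3. *In all cases, $\limsup U_n\le\mathcal E_{\rm NR}$.*

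In case 1, $\sqrt{nh^k}\{\hat\tau-\tau(x_1)\}$ has the same limit law as the corresponding oracle quantity whenever the latter has one. Theorem 1 and Lemma 2 give the following, since $\Lambda$ can be taken constant.

**Corollary 1.** *Assume (C1)–(C4) and (C6), and fix $r$, $s>r/2$ and $B$. There is an estimator with $nh^kE(\hat\tau-\hat\tau_O)^2\to0$ uniformly over all regressions $\sum_jg_j(\beta_j^\top x)$, with any number of terms, such that $\beta_j^\top\beta_j=I_r$, every index space has angle at least $\theta$, and $\sum_j\|g_j\|_{C^s(\mathbb R^r)}\le B$.*

**Remark 1.** For index spaces that meet $\mathcal U$ only at zero, Theorem 4(1) of Li, Zhou and Zhu (2020) treats one term, with a kernel of order at least $r$ and a root-$n$ consistent index estimator. In Corollary 1 the indices may together span $\mathbb R^p$. Oracle equivalence therefore does not require any reduction of dimension.

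### 2.2 Lower bounds

The lower bounds need one more condition.

- **(C7)** $p\ge2k$; the errors $Y-m_D(X)$ are normal given $(X,D)$; $\mathcal F$ contains a ball about zero of the Hölder space $C^s(\mathcal X)$; and $nh^{2s+k}\to\infty$.

For $k=1$ the dimension condition is automatic. The bandwidth condition holds for the choices in Section 3.1 of Li, Zhou and Zhu (2020), with $s$ the order of their first-stage kernel.

**Theorem 2.** *Assume (C1)–(C7).*

1. *If $\liminf\kappa_n>0$, then $\liminf\mathcal E_n>0$. More strongly, for some $\varepsilon>0$,*
$$\liminf_n\ \inf_{\tilde\tau}\sup_{m_0,m_1\in\mathcal M_n}P\big(\sqrt{nh^k}\,|\tilde\tau-\hat\tau_O|>\varepsilon\big)>0 .$$
*For this part, the bandwidth condition in (C7) can be weakened to $\liminf nh^{2s+k}>0$.*
2. *If $\kappa_n\to\infty$, then $\liminf\mathcal E_n\ge\mathcal E_{\rm NR}$.*

*Both bounds hold in submodels where $f$, $p_t$, $v_t$ and all index matrices are known, and every index has dimension $k$.*

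Applying Theorems 1 and 2 along subsequences gives the classification.

**Corollary 2.** *Under (C1)–(C7),*
$$\mathcal E_n\to0\iff\kappa_n\to0,\qquad\qquad\mathcal E_n\to\mathcal E_{\rm NR}\iff\kappa_n\to\infty .$$

**Remark 2.** For $k=1$ the least favourable regressions are ordinary projection pursuit functions. At a fixed angle, oracle equivalence fails only when the model allows both a number of terms of order $1/h$ and a total size of order $e^{c/h}$. Theorem 1 shows that the large cancelling terms in our construction are unavoidable.

### 2.3 Further study under normal covariates

In this subsection $X\sim N(0,I_p)$. Any nonsingular normal law can be brought to this form, and the cosine of the angle is then the largest canonical correlation between $X_1$ and the index vector.

Given subspaces $S_1,\dots,S_L$, let $V$ be the $L^2$ closure of all sums $\sum_jg_j(\beta_j^\top X)$ with square-integrable terms. No smoothness or size is imposed. Let $P_V$ be the orthogonal projection onto $V$. For a square-integrable function $\psi$ of $X_1$, write $\psi_d$ for its Hermite component of total degree $d$.

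**Theorem 3.** *Suppose $S_j$ has angle at least $\theta_j>0$. Let $T=T_1+\dots+T_L$, where the $T_j$ are independent and geometric on $\{1,2,\dots\}$ with success probabilities $\sin^2\theta_j$. Then*
$$\|P_V\psi\|^2\le\sum_{d\ge0}P(T>d)\,\|\psi_d\|^2.\tag{3}$$
*If $p\ge2k$ and $0<\theta<\pi/2$, then for every $\psi$ the supremum over $L$ subspaces of angle at least $\theta$ is*
$$\sup\|P_V\psi\|^2=\sum_{d\ge0}P\{\operatorname{Bin}(d,\sin^2\theta)<L\}\,\|\psi_d\|^2.\tag{4}$$

**Remark 3.** Let $k=1$, and let $\rho_j$ be the multiple correlation of $X_1$ with $\beta_j^\top X$. Summing (3) over the normalised Hermite polynomials shows that the map $u\mapsto E(u\mid X_1)$ on $V$ has squared Hilbert–Schmidt norm at most
$$ET=\sum_j\frac1{1-\rho_j^2}.$$
So the model has at most as many effective degrees of freedom in $X_1$ as the sum of its variance inflation factors, however nearly collinear its terms are.

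Now let the errors be normal and let $p_t$ and $v_t$ be constant. Put $\bar K_h=K_h/EK_h(X_1)$, assuming that the denominator is nonzero. In the model $m_0,m_1\in V$, the part of the information bound for $E\{\bar K_h(m_1-m_0)\}$ that is due to the unknown regressions is
$$\mathcal B(V)=\sup_{u_0,u_1\in V}\frac{[E\{\bar K_h(u_1-u_0)\}]^2}{E(p_1u_1^2/v_1+p_0u_0^2/v_0)}=\nu\|P_V\bar K_h\|^2 .$$
The second equality is the Cauchy–Schwarz inequality. Let $\widehat K(\xi)=\int K(u)e^{-i\xi^\top u}du$.

**Corollary 3.** *In this setting assume (C3), $p\ge2k$ and $0<\theta<\pi/2$. Over $L$ subspaces of angle at least $\theta$,*
$$\sup\mathcal B(V)=\nu\sum_{d\ge0}P\{\operatorname{Bin}(d,\sin^2\theta)<L\}\,\|(\bar K_h)_d\|^2 .$$
*If $\theta$ is fixed, $h\to0$ and $h\sqrt L/\sin\theta\to\lambda\in[0,\infty]$, then*
$$h^k\sup\mathcal B(V)\ \to\ \mathcal E_{\rm NR}\,\frac{\int_{|\xi|\le\lambda}|\widehat K(\xi)|^2d\xi}{\int|\widehat K(\xi)|^2d\xi}.$$

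## 3 Conclusion

The gain from non-affiliation extends from one index function to large sums of them. Under (C1)–(C7), the single quantity $(h/\theta)\min(L,\log\Lambda)$ decides whether all, part or none of the NRCATE excess can be removed. For normal covariates and unrestricted links the transition is explicit, and it occurs at a different order of $L$.

The results have limits. Corollary 3 is an information bound, and we have not constructed an estimator that attains it as $L$ grows with $n$. We have not studied the cost of computing (2). For $k\ge2$ we do not treat terms that contain part of $X_1$, and the lower bound does not cover $p<2k$ or models restricted to indices of dimension below $k$.

## 4 Appendix

Write $Q_\delta=[\delta,1-\delta]^p$ and $Q'_\delta=[\delta,1-\delta]^{p-k}$. The derivative in direction $a$ is $\partial_a$, and $P_n$ is the empirical measure. Constants $C$ do not depend on $n$. By (C6), $h\to0$, $\theta/h\to\infty$, and $h^{-1}\le n$ for large $n$.

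**Lemma 1.** *Let $0<\delta<1/2$. There are a constant $C_\delta$ and, for each integer $N\ge1$, a function $\chi_N\in C_c^\infty((0,1)^p)$ with $0\le\chi_N\le1$ and $\chi_N=1$ on $Q_\delta$, with the following property. If $m$ has the form (1), $\min(L,\log\Lambda)\le N$, and $\operatorname{dist}(\zeta,S_j)\ge C_\delta N$ for all $j$, then*
$$\Big|\int m(x)\chi_N(x)e^{i\zeta^\top x}dx\Big|\le(1+\|m\|_\infty)e^{-N}.$$

**Proof of Lemma 1.** Obtain $\chi_N$ by convolving the indicator of $Q_{\delta/2}$ with $2N$ copies of a fixed mollifier scaled to radius $\delta/(8N)$. Placing each derivative on a different copy gives, for unit vectors $a_1,\dots,a_l$,
$$\|\partial_{a_1}\cdots\partial_{a_l}\chi_N\|_\infty\le(c_\delta N)^l,\qquad l\le2N,$$
where $c_\delta$ depends only on $\delta$ and $p$. Set $C_\delta=8e^2c_\delta$.

Let $a_j$ be the unit vector along the projection of $\zeta$ on $S_j^\perp$, so that $a_j^\top\zeta\ge C_\delta N$. Define the commuting operators $R_j=\partial_{a_j}/(ia_j^\top\zeta)$. The $j$th term of $m$ is constant along $a_j$, and $e^{i\zeta^\top x}(1+R_j)\varphi$ is a multiple of $\partial_{a_j}(e^{i\zeta^\top x}\varphi)$. Hence
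$$\int m\,e^{i\zeta^\top x}\prod_{j=1}^J(1+R_j)\varphi\,dx=0\qquad\text{for all }\varphi\in C_c^\infty((0,1)^p).\tag{A.1}$$

Suppose first that $J\le N$. Let $A(y)$ consist of the terms of total degree below $N$ in the power series of $\prod_j(1+y_j)^{-1}$. It has $\binom{N-1+J}{J}\le4^N$ coefficients, each equal to $\pm1$. Therefore
$$\prod_j(1+y_j)\,A(y)=1-\Gamma(y),$$
where every monomial of $\Gamma$ has degree between $N$ and $2N$, and the absolute values of its coefficients sum to at most $8^N$. Taking $\varphi=A(R)\chi_N$ in (A.1) gives
$$\Big|\int m\chi_Ne^{i\zeta^\top x}\Big|=\Big|\int m\,e^{i\zeta^\top x}\,\Gamma(R)\chi_N\Big|\le\|m\|_\infty8^N(8e^2)^{-N}=\|m\|_\infty e^{-2N}.$$

If instead $\log\Lambda\le N$, apply this bound to each term separately. The sum of the bounds is at most $\Lambda e^{-2N}\le e^{-N}$. $\square$

**Lemma 2.** *Suppose that the sup-norm covering numbers of $\mathcal F_0\subset C(\mathcal X)$ satisfy $\int_0^1\sqrt{\log\mathcal N(t)}\,dt<\infty$. Then its closed symmetric convex hull $\mathcal F$ satisfies the requirements of (C5).*

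**Proof of Lemma 2.** The closed convex hull of a totally bounded subset of a Banach space is compact. Fix points and coefficients as in (C5), and identify $u$ with the vector $(c_iu(x^{(i)}))_i$, whose length is at most $\|u\|_\infty$.

Take a minimal $\eta$-net of $\mathcal F_0$, let $\bar u$ be a net point nearest to $u$, and let $\Pi$ project onto the span of the net vectors. By convexity, Jensen's inequality and Dudley's entropy bound,
$$E\sup_{\mathcal F}|Z^\top(I-\Pi)u|\le E\sup_{\mathcal F_0}|Z^\top(u-\bar u)|\le C\int_0^\eta\sqrt{1+\log\mathcal N(t)}\,dt .$$
Over $\|u\|_\infty\le\varepsilon$, the term $Z^\top\Pi u$ contributes at most $\varepsilon\sqrt{\mathcal N(\eta)}$. Let $\varepsilon\to0$ and then $\eta\to0$. $\square$

For the class of functions $g(\beta^\top x)$ with $\beta^\top\beta=I_r$ and $\|g\|_{C^s}\le B$, one has $\log\mathcal N(t)\le Ct^{-r/s}$. This follows from Theorem 2.7.1 of van der Vaart and Wellner (1996) and a grid of polynomial size for $\beta$. It justifies the examples after (C5).

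**Proof of Theorem 1.** Criterion (2) is the worst-case mean squared distance from $\hat\tau_O$, conditional on all $(X_i,D_i)$. It is therefore enough to bound its expectation at one choice of weights, and these weights may depend on $f$ and $p_t$.

*Step 1: a function almost orthogonal to the model.* Suppose $\kappa_n$ is bounded. Fix $\delta$ with $x_1\in(\delta,1-\delta)^k$, numbers $\lambda'>\lambda>2C_\delta\limsup\kappa_n$, and $R>0$. Put $f_\delta(w)=f(x_1,w)1_{Q'_\delta}(w)$. Define bounded, real, square-integrable functions $H$ and $\omega$ by
$$\widehat H=\widehat K\,1\{\lambda\le|\xi|\le\lambda'\},\qquad\widehat\omega=\widehat{f_\delta}\,1\{|\eta|\le R\}.$$
Define $H_h$ in the same way as $K_h$, and let
$$N=\lfloor\lambda\theta/(2C_\delta h)\rfloor,\qquad\psi(z,w)=\chi_N(z,w)H_h(z)\omega(w).$$
For large $n$ we have $N\ge\min(L,\log\Lambda)$. Also $N/\log n\to\infty$.

Every frequency $\zeta=(\xi/h,\eta)$ of $H_h(z)\omega(w)$ satisfies, for large $n$ and every $S$ of angle at least $\theta$,
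$$\operatorname{dist}(\zeta,S)\ge\lambda\sin\theta/h-R\ge\lambda\theta/(2h)\ge C_\delta N .$$
Fourier inversion and Lemma 1 now give
$$\sup_{m\in\mathcal M_n}\Big|\int\psi m\Big|\le Ch^{-k}e^{-N}=o(n^{-1}).\tag{A.2}$$

*Step 2: the variance.* Put
$$\gamma_t=\frac{K_hf-\psi}{p_tf},\qquad\Sigma_n=\frac{h^k}n\sum_iv_{D_i}(X_i)\gamma_{D_i}(X_i)^2 .$$
Both $\|\gamma_t\|_\infty$ and $E\gamma_t^2$ are $O(h^{-k})$. Thus $\operatorname{var}\Sigma_n=O\{1/(nh^k)\}$, while
$$E\Sigma_n=h^k\int_{\mathcal X}(K_hf-\psi)^2\nu/f .$$
Since $\chi_N=1$ on $Q_\delta$ and $H\in L^2$,
$$\limsup h^{k/2}\|\psi-H_hf_\delta\|_{L^2(\mathcal X)}\le\|H\|_2\|\omega-f_\delta\|_2,$$
and the right side tends to zero as $R\to\infty$.

Substitute $z=x_1+hu$, and use dominated convergence and $\|K-H\|_2^2=\|K\|_2^2-\|H\|_2^2$. As $\hat f\ge c_0$ and $\hat f\to f_1(x_1)$ in probability, we obtain
$$\limsup E\frac{\Sigma_n}{\hat f^2}\le\mathcal E_{\rm NR}-\frac{\|H\|_2^2}{f_1(x_1)^2}\int_{Q'_\delta}(\nu f)(x_1,w)\,dw+\epsilon_R,\tag{A.3}$$
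where $\epsilon_R\to0$ as $R\to\infty$.

*Step 3: the empirical imbalance.* Fix $t$, and put
$$\phi=K_h(X_1)-1(D=t)\gamma_t(X),\qquad\ell(u)=(P_n-P)(\phi u).$$
Then $P(\phi u)=\int\psi u$. Let $M(\varepsilon)$ be the supremum of $|\ell(u)|$ over $u\in\mathcal F$ with $\|u\|_\infty\le\varepsilon$. Gaussian symmetrisation and the equivalence of moments of Gaussian suprema give
$$EM(\varepsilon)^4\le C\varpi(\varepsilon)^4n^{-4}E\Big(\sum_i\phi_i^2\Big)^2\le C\varpi(\varepsilon)^4(nh^k)^{-2}.\tag{A.4}$$
This includes $\varepsilon=\infty$. Indeed $\varpi(\infty)<\infty$ by scaling, because $\mathcal F$ is bounded, convex and contains zero.

Write $\|u\|_{n,t}^2=n^{-1}\sum_{D_i=t}u(X_i)^2$. Apply the minimax theorem to a bilinear function on the product of $\mathcal F$ and a Euclidean ball. It gives a vector $(\alpha'_i)_{D_i=t}$ of length at most $n^{-1/2}$ such that
$$\Delta_t:=\sup_{u\in\mathcal F}\Big|\ell(u)-\sum_{D_i=t}\alpha'_iu(X_i)\Big|=\sup_{u\in\mathcal F}\{\ell(u)-\|u\|_{n,t}\}.$$

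On the compact set $\{u\in\mathcal F:\|u\|_\infty\ge\varepsilon\}$, the quantity $E\{1(D=t)u^2\}$ is bounded away from zero. By the uniform law of large numbers, so is $\|u\|_{n,t}$ with probability tending to one. Since $M(\infty)\to0$ in probability, it follows that $\Delta_t\le M(\varepsilon)$ with probability tending to one.

We always have $\Delta_t\le M(\infty)$. So (A.4) and the Cauchy–Schwarz inequality give $\limsup nh^kE\Delta_t^2\le C\varpi(\varepsilon)^2$ for every $\varepsilon>0$. Hence
$$nh^kE\Delta_t^2\to0.\tag{A.5}$$

*Step 4: conclusion.* In (2) take
$$\alpha_i=(2D_i-1)\{\gamma_{D_i}(X_i)/n+\alpha_i'\}/\hat f .$$
By (A.2), the bracket in (2) is at most $\{\Delta_0+\Delta_1+o(n^{-1})\}/c_0$ in absolute value. By (A.5) its contribution is negligible. Since $\sum_i\alpha_i'^2\le2/n$, the expectation of $nh^k$ times the second term of (2) is $E(\Sigma_n/\hat f^2)+O(h^{k/2})$. Letting $R\to\infty$ in (A.3) gives
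$$\limsup U_n\le\mathcal E_{\rm NR}-\frac{\|H\|_2^2}{f_1(x_1)^2}\int_{Q'_\delta}(\nu f)(x_1,w)\,dw .$$

If $\kappa_n\to0$, we may let $\lambda\to0$, $\lambda'\to\infty$ and $\delta\to0$, and the right side tends to zero. Replacing $v_t$ by $1$ changes (2) by at most a constant factor, so part 1 follows.

If $\kappa_n$ is bounded, then $\|H\|_2>0$, because $\widehat K$ is real analytic and not identically zero. This proves part 2. For part 3, repeat Steps 2–4 with $\psi=0$. $\square$

**Lemma 3.** *Assume (C6) and $p\ge2k$. Let $G$ be a polynomial in $w$. Let $b$ be a real function on $\mathbb R^k$ whose Fourier transform is bounded and supported in $\{|\xi|\le\lambda,\ |\xi_1|\ge\lambda_0\}$, where $0<\lambda_0<\lambda$. There is a constant $C_G$, depending only on $G$, $p$ and $\theta_0$, such that for large $n$ there is a sum $u_n$ with these properties:*

1. *Its indices have dimension $k$ and angle at least $\theta$.*
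2. *Its number of terms and the logarithm of its total size are at most $C_G\lambda\theta/h$.*
3. *The difference $u_n(z,w)-b\{(z-x_1)/h\}G(w)$, and each of its derivatives of fixed order, is $o(n^{-1})$ uniformly on $\mathcal X$.*

**Proof of Lemma 3.** Powers of linear forms span the polynomials, so it suffices to treat $G(w)=(y^\top w)^l$ with $|y|=1$. Let $\tilde b$ be the bounded real function with Fourier transform $\widehat b(\xi)/(i\xi_1)^l$.

Take $N=\lceil C_0\lambda\theta/h\rceil$, with $C_0$ to be chosen, and nodes $t_j=1+j/N$ for $0\le j\le N$. Let $c_j$ be the coefficient of $t^l$ in the $j$th Lagrange basis polynomial. Then $\sum_jc_jF(t_j)$ is the coefficient of $t^l$ in any polynomial $F$ of degree at most $N$. Cauchy's estimate on $|t|=1$ gives
$$\sum_j|c_j|\le\sum_j\frac{3^NN^N}{j!(N-j)!}\le(6e)^N .$$
Similarly, fix distinct $\varepsilon_0,\dots,\varepsilon_l\in[0,1/2]$ and numbers $c'_0,\dots,c_l'$ that extract the coefficient of $\varepsilon^l$ from polynomials of degree at most $l$.

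Put $\rho=2\tan\theta$ and
$$A_\varepsilon w=(w_1,\dots,w_k)^\top+\varepsilon(y^\top w)(1,0,\dots,0)^\top,$$
and define
$$u_n(z,w)=l!\Big(\frac h\rho\Big)^l\sum_{a=0}^l\sum_{j=0}^Nc'_ac_j\,\tilde b\Big(\frac{z-x_1+\rho t_jA_{\varepsilon_a}w}h\Big).$$
Each index space has the form $\{(v,\rho t_jA_\varepsilon^\top v):v\in\mathbb R^k\}$. Since $|A_\varepsilon^\top v|\ge|v|/2$, it has angle at least $\theta$. There are $(l+1)(N+1)$ terms, and their total size is at most $e^{3N}$ for large $n$. This gives properties 1 and 2.

Now write $\tilde b$ as a Fourier integral. For a frequency $\xi$ put $\varphi=\rho\xi^\top A_\varepsilon w/h$, so that $|\varphi|\le C\lambda\theta/h$. Taylor's theorem gives
$$\Big|\sum_jc_je^{it_j\varphi}-\frac{(i\varphi)^l}{l!}\Big|\le(6e)^N\frac{|2\varphi|^{N+1}}{(N+1)!}.$$
If $C_0$ is large enough in terms of $p$ and $\theta_0$, this remainder is $O(2^{-N})$. The same estimate, with the Taylor order lowered, applies to each of its derivatives of fixed order in $\varphi$.

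After multiplication by $l!(h/\rho)^l$, the main term is $(i\xi^\top A_\varepsilon w)^l$. Its coefficient of $\varepsilon^l$ is $(i\xi_1)^l(y^\top w)^l$. The main terms therefore integrate to $b\{(z-x_1)/h\}G(w)$. Each derivative in $x$ costs a factor $O(h^{-1})$, and $2^{-N}$ is smaller than any power of $n^{-1}$. This gives property 3. $\square$

**Proof of Theorem 2.** Let
$$\widehat b=\widehat K\,1\{|\xi|\le\lambda,\ |\xi_1|\ge\lambda_0\},$$
so that $\int Kb=\|b\|_2^2>0$. For polynomials $G_0,G_1$, let $u_{0,n},u_{1,n}$ be the sums from Lemma 3. Consider the submodel
$$m_1=\frac{a\,u_{1,n}}{\sqrt{nh^k}},\qquad m_0=-\frac{a\,u_{0,n}}{\sqrt{nh^k}},\qquad|a|\le A .$$
Its indices do not depend on $a$. For large $n$ these functions have the form (1), provided that
$$\lambda\max(C_{G_0},C_{G_1})<\liminf\kappa_n.\tag{A.6}$$
By property 3 of Lemma 3, their $C^s$ norms are at most $CA(nh^{2s+k})^{-1/2}$. Thus they eventually lie in $\mathcal F$ for every fixed $A$ under (C7). If only $\liminf nh^{2s+k}>0$, they do so for a small fixed $A$.

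The law of the design $(X_i,D_i)_{i\le n}$ does not depend on $a$. Given the design, we have a normal linear model in $a$ with information $I_n$, and $\sqrt{nh^k}\,\hat\tau_O=aB_n$. By dominated convergence and Chebyshev's inequality, in probability,
$$B_n=\sum_iq_i(u_{1,n}+u_{0,n})(X_i)\to B=\|b\|_2^2\,E(G_1+G_0\mid X_1=x_1),$$
$$I_n=\frac1{nh^k}\sum_i\frac{u_{D_i,n}(X_i)^2}{v_{D_i}(X_i)}\to I=\|b\|_2^2f_1(x_1)\,E\Big(\frac{p_1G_1^2}{v_1}+\frac{p_0G_0^2}{v_0}\,\Big|\,X_1=x_1\Big).$$

For part 1, take $G_0=G_1=1$ and $\lambda$ small enough for (A.6). Then $B>0$. The scaled targets under $a=\pm A$ differ by $2AB+o_P(1)$. The smallest average error probability of a test between these two values tends to $P\{N(0,1)>A\sqrt I\}>0$. The claim follows with $\varepsilon=AB/2$.

For part 2, (A.6) holds for every choice of $\lambda$, $G_0$ and $G_1$. Give $a$ the prior density $A^{-1}\cos^2\{\pi a/(2A)\}$ on $[-A,A]$, whose Fisher information is $\pi^2/A^2$. Conditionally on the design, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $aB_n$ below by $B_n^2/(I_n+\pi^2/A^2)$. Fatou's lemma, followed by $A\to\infty$, gives
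$$\liminf\mathcal E_n\ge B^2/I .$$
Let $G_t$ tend uniformly to the continuous function $(v_t/p_t)(x_1,\cdot)$, and let $\lambda_0\to0$ and $\lambda\to\infty$. Then $B^2/I\to\mathcal E_{\rm NR}$. $\square$

**Proof of Theorem 3.** The Hermite components of degree $d$ are isometric to the symmetric tensors in $(\mathbb R^p)^{\otimes d}$. Under this isometry, functions of the projection of $X$ on $S$ correspond to the symmetric tensors in $S^{\otimes d}$ (Janson, 1997, Chapter 4). Taking a Hermite component preserves the functions of each index vector. Hence $V=\bigoplus_dV_d$ with $V_d\subset\sum_jS_j^{\otimes d}$, and
$$\|P_V\psi\|^2=\sum_d\|P_{V_d}\psi_d\|^2,\qquad\psi_d\in\mathcal U^{\otimes d}.$$

*The inequality.* Let $\Omega_j$ be the orthogonal projection onto $S_j^\perp$. Define operators on $(\mathbb R^p)^{\otimes d}$ by $\Pi_{d,L+1}=I$, by $\Pi_{0,j}=0$ for $j\le L$, and by
$$\Pi_{d,j}=\Omega_j\otimes\Pi_{d-1,j+1}+(I-\Omega_j)\otimes\Pi_{d-1,j}.\tag{A.7}$$
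In the language of quantum measurement, the tensor factors are tested one at a time against $S_j$, and we move on to $S_{j+1}$ when a factor is found in $S_j^\perp$.

Induction on $d$ gives two facts. First, $\Pi_{d,j}$ is an orthogonal projection, because the two summands in (A.7) are projections with orthogonal ranges. Second, $\Pi_{d,j}$ annihilates $S_l^{\otimes d}$ for $j\le l\le L$. For $l>j$, both summands do so by the induction hypothesis. For $l=j$, the first summand does so because $\Omega_jS_j=0$, and the second by the induction hypothesis. Consequently
$$P_{V_d}\le I-\Pi_{d,1}.\tag{A.8}$$

Let a tilde denote compression to $\mathcal U^{\otimes d}$, and put $a_{d,j}=P(T_j+\dots+T_L\le d)$. We claim that $\tilde\Pi_{d,j}\ge a_{d,j}I$. This holds for $d=0$ and for $j=L+1$. The angle condition says $\sin^2\theta_j\,I\le\tilde\Omega_j\le I$, and clearly $a_{d-1,j+1}\ge a_{d-1,j}$. By (A.7) and induction,
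$$\begin{aligned}\tilde\Pi_{d,j}&\ge\{a_{d-1,j+1}\tilde\Omega_j+a_{d-1,j}(I-\tilde\Omega_j)\}\otimes I\\&\ge(a_{d-1,j+1}\sin^2\theta_j+a_{d-1,j}\cos^2\theta_j)I=a_{d,j}I .\end{aligned}$$
Together with (A.8), this gives $\|P_{V_d}\psi_d\|^2\le P(T>d)\|\psi_d\|^2$, which proves (3). When all $\theta_j=\theta$, we have $P(T>d)=P\{\operatorname{Bin}(d,\sin^2\theta)<L\}$.

*Sharpness.* Let $W'$ be the first $k$ coordinates of $W$. Use the indices $X_1\cos t_j+W'\sin t_j$, where $t_j=\theta+j\varepsilon$, $1\le j\le L$, and $\varepsilon>0$ is small. Their angles are at least $\theta$.

By Mehler's formula, the functions $\psi_d(X_1\cos t+W'\sin t)$ have inner products $\|\psi_d\|^2\cos^d(t-t')$. Up to the factor $\|\psi_d\|$, they can therefore be identified with the vectors
$$y(t)=\Big(\tbinom dl^{1/2}\sin^l(t-\theta)\cos^{d-l}(t-\theta)\Big)_{l=0}^d .$$
Divide $y(t_j)$ by $\cos^d(t_j-\theta)$ and take divided differences in $\tan(t_j-\theta)$. This shows that, as $\varepsilon\to0$, the span of $y(t_1),\dots,y(t_L)$ converges to the coordinate subspace $\{l<L\}$. The squared length of the projection of $y(0)$ on that subspace is $P\{\operatorname{Bin}(d,\sin^2\theta)<L\}$. The same indices serve for every $d$, so Fatou's lemma gives (4). $\square$

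**Proof of Corollary 3.** The first formula is (4) with $\psi=\bar K_h$. For the limit, let $\mu_h$ be the measure with mass $h^k\|(\bar K_h)_d\|^2$ at the point $h^2d$. By Mehler's formula, for $t\ge0$,
$$\int e^{-ty}\mu_h(dy)=h^kE\Big\{\bar K_h(X_1)\,\bar K_h\big(e^{-th^2}X_1+\sqrt{1-e^{-2th^2}}\,Z\big)\Big\},$$
where $Z\sim N(0,I_k)$ is independent of $X_1$. Substituting $X_1=x_1+hu$ and using dominated convergence, this tends to
$$\frac1{f_1(x_1)}\int K(u)\,EK(u+\sqrt{2t}\,Z)\,du=\frac1{(2\pi)^kf_1(x_1)}\int|\widehat K(\xi)|^2e^{-t|\xi|^2}d\xi .$$
Hence $\mu_h$ converges weakly to the image of $|\widehat K(\xi)|^2d\xi/\{(2\pi)^kf_1(x_1)\}$ under $\xi\mapsto|\xi|^2$. This limit has no atoms, and its total mass is $\|K\|_2^2/f_1(x_1)$.

We have $h^k\sup\mathcal B(V)=\nu E\mu_h[0,h^2T)$. Finally, $h^2T\to\lambda^2$ in probability. This follows from Markov's inequality if $\lambda=0$, from the law of large numbers if $0<\lambda<\infty$, and from $T\ge L$ if $\lambda=\infty$. The stated limit follows. $\square$

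## References

Abrevaya, J., Hsu, Y.-C. and Lieli, R. P. (2015). Estimating conditional average treatment effects. *J. Bus. Econom. Statist.* 33, 485–505.

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89, 1141–1177.

Davison, M. E. (1983). The ill-conditioned nature of the limited angle tomography problem. *SIAM J. Appl. Math.* 43, 428–448.

Diaconis, P. and Shahshahani, M. (1984). On nonlinear functions of linear combinations. *SIAM J. Sci. Statist. Comput.* 5, 175–191.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Donoho, D. L. and Johnstone, I. M. (1989). Projection-based approximation and a duality with kernel methods. *Ann. Statist.* 17, 58–106.

Fan, Q., Hsu, Y.-C., Lieli, R. P. and Zhang, Y. (2022). Estimation of conditional average treatment effects with high-dimensional data. *J. Bus. Econom. Statist.* 40. arXiv:1908.02399.

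Friedman, J. H. and Stuetzle, W. (1981). Projection pursuit regression. *J. Amer. Statist. Assoc.* 76, 817–823.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49, 3206–3227.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I.* Springer.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52. arXiv:2203.00837.

Lancaster, H. O. (1957). Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika* 44, 289–292.

Lee, S., Okui, R. and Whang, Y.-J. (2017). Doubly robust uniform confidence band for the conditional average treatment effect function. *J. Appl. Econometrics* 32. arXiv:1601.02801.

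Li, L., Zhou, N. and Zhu, L. (2020). Outcome regression-based estimation of conditional average treatment effect. arXiv:2009.10482.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Zhou, N. and Zhu, L. (2020). On IPW-based estimation of conditional average treatment effect. arXiv:2009.10898.
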